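\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Energy Thresholds for Mode Detectability of Linear Systems with a Constant Hidden Mode, Unknown Inputs and Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Necessary and sufficient conditions for eliminating all false modes are derived for linear systems with bounded-norm noise, in which a constant hidden mode selects the channels of an unknown input. Unlimited input energy, which was proposed earlier as a sufficient condition, is shown never to suffice. Instead, for each pair of modes, either a rank condition fails and no growth of the input suffices, or the $2$-norm of the input up to time $k$ has a critical size $c\varphi_k$. Here $\varphi_k$ is $\sqrt{k}$, $k^{m+1/2}$ or $k^{m-1}\theta^k$, according to the invariant zeros of the pair. Above the critical size, the false mode can be eliminated for every noise realization. At the critical size, there is an input that defeats every observer that never discards the true mode. Moreover, a convex test on the last $T$ measurements attains this limit up to a factor $1+O(1/T)$. Examples that can be solved by hand illustrate the results.
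\end{abstract}

\section{Introduction}
When false data are injected into a few sensors and actuators of a cyber-physical system, the operator would like to know which ones are affected \cite{fawzi,pasq}. Each guess about the attacked channels can be regarded as a hidden mode of a system with unknown inputs. If the noise is bounded, then measurements can refute a guess with certainty. A weak attack, however, can pass for noise. This raises the question of how strong an attack must be before all wrong guesses are certain to be refuted.

\emph{Literature review.} Khajenejad and Yong \cite{ky} run one set-valued input and state observer \cite{yong} per mode, and discard a mode when its residual crosses a threshold. A related architecture for sensor attacks appears in \cite{nakahira}. The main result of \cite{ky}, its Theorem~4, gives two conditions for all false modes to be discarded eventually. One is based on bounds for the states and outputs, and the other on unlimited attack energy. Hypotheses of both kinds were later used for nonlinear systems \cite{ky21}, and an interval version of the scheme is given in \cite{kjy}.

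Without noise, or with unconstrained disturbances, identifiability of attacks is characterized by ranks and invariant zeros \cite{pasq,sandberg}. With bounded noise, distinguishability of two models on a given finite horizon is studied in \cite{rosa,harirchi}. In particular, \cite{harirchi} uses a receding-horizon feasibility test when the two models have no common trajectory of that length. This premise fails in our setting, since every mode can produce the zero output.

Closest to our analysis is the work on the impact of stealthy attacks. For a given detector, \cite{teixeira,hirzallah,sui} characterize when this impact is unbounded, in terms of unstable zeros or zero dynamics, and they compute or bound it otherwise. The role of unstable zeros below is therefore known. To our knowledge, the exact growth of the energy that can be hidden from \emph{all} mode observers has not been determined, and neither has the loss caused by a finite window.

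\emph{Contributions.} We consider the model of \cite{ky} with a constant true mode, positive noise bounds and a known input that is common to all modes. We first observe that neither condition of \cite[Theorem~4]{ky} is sufficient as stated (Proposition~\ref{prop:counter}). Hence that theorem has to be replaced, and we do so as follows.
\begin{enumerate}
\item For each pair of modes we find the critical growth of the attack energy. The threshold is sharp including its constant, and it comes with a finite-time guarantee whose delay is optimal (Theorem~\ref{thm:energy}). If a rank condition holds and the pair has no zeros on or outside the unit circle, then the largest squared norm that can be hidden for $k$ steps is $c^2k+O(1)$.
\item We deduce a necessary and sufficient condition for mode detectability under any prescribed growth of the energy (Theorem~\ref{thm:detect}).
\item We show that a convex test with window $T$ matches every observer that never discards the true mode, attack by attack and with no extra delay, up to a factor $1+O(1/T)$ in attack size (Theorem~\ref{thm:window} and Corollary~\ref{cor:window}). In general, no test with window $T$ improves on the order $1/T$. In contrast, the factor lost by the residual test of \cite{ky} can be arbitrarily large.
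\end{enumerate}
Our results for the window test do not require stability or strong detectability.

\emph{Notation.} $\|\cdot\|$ is the Euclidean or induced norm, $(a;b)$ is a stacked vector, and $s_{0:k}\triangleq(s_0;\dots;s_k)$. Intervals consist of integers. Unless called two-sided, a sequence $s$ vanishes at negative times and is identified with the formal series $\sum_j s_j\zeta^j$. A rational matrix $X(\zeta)$ acts on sequences through its Laurent expansion $\sum_t X_t\zeta^t$ at $0$. Its rank is taken over $\R(\zeta)$, and $\|X\|_1\triangleq\sum_t\|X_t\|$. The letter $K$ denotes constants that do not depend on time or on the signals, and that may change from line to line.

\section{Problem Statement}
We study the system
\begin{equation}\label{eq:sys}
\begin{aligned}
x_{k+1}&=Ax_k+Bu_k+G^qd_k+w_k,\\
y_k&=Cx_k+Du_k+H^qd_k+v_k,
\end{aligned}
\end{equation}
with state $x_k\in\R^n$, output $y_k\in\R^l$, known input $u_k$ and an arbitrary unknown input, or \emph{attack}, $d_k\in\R^\rho$. The mode $q\in\Q=\{1,\dots,Q\}$, $Q\ge2$, is constant and hidden. All matrices are known. For sparse attacks, $G^q$ and $H^q$ select $\rho$ of the vulnerable actuators and sensors, but we do not need this structure. The initial error and the noise satisfy
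\[
\|x_0-\hat x_0\|\le\delta,\qquad \|w_k\|\le\eta_w,\qquad \|v_k\|\le\eta_v,
\]
with known $\hat x_0$ and known $\delta,\eta_w,\eta_v>0$. The response to $u$ and $\hat x_0$ is the same in all modes. We subtract it, and so take $u=0$ and $\hat x_0=0$.

For $e=(e';e'')\in\R^n\times\R^l$, define
\[
|e|_0\triangleq\max\{\|e'\|/\delta,\ \|e''\|/\eta_v\},\qquad
|e|_j=|e|\triangleq\max\{\|e'\|/\eta_w,\ \|e''\|/\eta_v\}\quad(j\ge1).
\]
Then $\underline\eta|e|_j\le\|e\|\le\overline\eta|e|_j$, where $\underline\eta\triangleq\min\{\delta,\eta_w,\eta_v\}$ and $\overline\eta\triangleq(\max\{\delta,\eta_w\}^2+\eta_v^2)^{1/2}$. With $e_0=(-x_0;v_0)$ and $e_j=(-w_{j-1};v_j)$, system \eqref{eq:sys} reads
\begin{equation}\label{eq:pencil}
b\triangleq(0;y)=P^q\,(x;d)+e,\qquad
P^q(\zeta)\triangleq\begin{bmatrix}I-\zeta A&-\zeta G^q\\ C&H^q\end{bmatrix}.
\end{equation}
The noise $e$ is \emph{admissible} if $|e_j|_j\le1$ for all $j$. A \emph{mode observer} is any rule that maps $y_{0:k}$ to a set $\hat\Q_k\subseteq\hat\Q_{k-1}$, where $\hat\Q_{-1}=\Q$. It is \emph{sound} if it never eliminates the true mode under admissible noise.

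\begin{problem}
For system \eqref{eq:sys}:
\begin{enumerate}
\item Design a sound mode observer that solves a convex problem of fixed size per mode and time step, and compare it with all sound observers.
\item Determine how much attack energy forces the elimination of a given false mode.
\item Characterize when all false modes can be eliminated.
\end{enumerate}
\end{problem}

\section{Proposed Observer Design}
We keep the multiple-model architecture of \cite{ky} and change only the test that removes modes.

\subsection{Overview of Multiple-Model Approach}
\subsubsection{Mode-Matched Observers and Residuals}
Under the hypotheses of \cite[Theorem~1]{ky}, which include strong detectability, each mode has a stable set-valued input and state observer. Let the rows of $T_1^q$ and $T_2^q$ be orthonormal bases of the range of $H^q$ and of its orthogonal complement. All we use about this observer is that its centroids and residuals satisfy
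\begin{equation}\label{eq:obs}
\begin{aligned}
r^q_k&=T_2^q\big(y_k-C(A\hat x_{k-1}+G^q\hat d_{k-1})\big),&&k\ge1,\\
\hat x_k&=A\hat x_{k-1}+G^q\hat d_{k-1}+\tilde L^qr^q_k,&&k\ge1,\\
0&=T_1^q(y_k-C\hat x_k-H^q\hat d_k),&&k\ge0,
\end{aligned}
\end{equation}
for a gain $\tilde L^q$. We also put $r_0^q\triangleq T_2^qy_0$. The \emph{residual test} of \cite{ky} removes $q$ when $\|r^q_k\|$ exceeds a precomputed threshold at some $k\ge1$.

\subsubsection{Mode Observer and Global Fusion}
In its place, we use a receding-horizon model invalidation test, as in \cite{harirchi}. Fix a window length $T\in\{1,2,\dots,\infty\}$. Mode $q$ \emph{passes} at time $k$ if there is a sequence $s$ with
\begin{equation}\label{eq:test}
|(b-P^qs)_j|_j\le1\quad\text{for }\max\{0,k-T+1\}\le j\le k.
\end{equation}
For finite $T$, this is a second-order cone feasibility problem in at most $(T+1)(n+\rho)$ variables. The true mode always passes by \eqref{eq:pencil}, so Algorithm~\ref{alg} is sound.

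\begin{algorithm}[h]
\caption{Mode Elimination with Window $T$}\label{alg}
\begin{algorithmic}[1]
\State $\hat\Q_{-1}=\Q$;
\For{$k=0,1,2,\dots$}
\State $\hat\Q_k=\{q\in\hat\Q_{k-1}:\eqref{eq:test}\text{ is feasible}\}$;
\State If mode-matched observers are available, output the union of their set estimates over $\hat\Q_k$;
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Mode Elimination Approach}
To compare observers, we measure how much noise a mode needs in order to explain the data. From now on, $p$ denotes the true mode and $q\ne p$ a false one. Let
\[
M(\zeta)\triangleq\begin{bmatrix}I-\zeta A&-\zeta G^p&-\zeta G^q\\ C&H^p&H^q\end{bmatrix}.
\]

\begin{defn}[Compatibility and Masking]
Mode $q$ is \emph{$\alpha$-compatible} at time $k$ if some sequence $s$ satisfies $|(b-P^qs)_j|_j\le\alpha$ for all $j\le k$. An attack $d$ is \emph{masked up to time} $k\le\infty$ if some sequence $s=(\xi;d;d')$ satisfies $|(Ms)_j|_j\le2$ for all $j\le k$. For $k=\infty$, we call it \emph{permanently masked}.
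\end{defn}

The masked attacks form a symmetric convex set. Their meaning comes from the usual comparison of two models through the difference of their trajectories (cf.\ \cite{rosa,harirchi}).

\begin{lem}\label{lem:mask}
Let the attack be $d$.
\begin{enumerate}
\item[(a)] If $d$ is masked up to time $k\le\infty$, then there is an admissible noise under which no sound observer eliminates $q$ at any time $j\le k$.
\item[(b)] If the noise is admissible and $q$ is $\alpha$-compatible at time $k$, then $2d/(1+\alpha)$ is masked up to time $k$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $e=-Ms/2$ up to time $k$ and $e=0$ afterwards, and let $x$ and $b$ be the resulting signals in mode $p$. Up to time $k$, we have $b-P^q(x-\xi;-d')=Ms+e=Ms/2$. So the same outputs occur in mode $q$ with admissible noise, and a sound observer must retain $q$.

(b) Subtracting $b=P^q(x';d')+e'$ from $b=P^p(x;d)+e$ gives $M(x-x';d;-d')=e'-e$, and $|e'_j-e_j|_j\le1+\alpha$ for $j\le k$.
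\end{proof}

\begin{lem}\label{lem:res}
For an observer satisfying \eqref{eq:obs}, mode $q$ is $\alpha$-compatible at time $k$ with $\alpha=K\max_{0\le j\le k}\|r_j^q\|$.
\end{lem}
\begin{proof}
Take $s=(\hat x;\hat d)$. By \eqref{eq:obs} and $T_2^qH^q=0$, the vector $(b-P^qs)_j$ equals $(0;T_2^{q\top}r_0^q)$ for $j=0$, and $\big(-\tilde L^qr_j^q;\ T_2^{q\top}(I-T_2^qC\tilde L^q)r^q_j\big)$ for $j\ge1$.
\end{proof}

\subsection{Near-Optimality of a Finite Window}
Our main tool is the Smith form \cite{kailath}. Every real polynomial matrix $\Pi$ of rank $n_r$ factors as
\begin{equation}\label{eq:smith}
\Pi=U\begin{bmatrix}\diag(\pi_1,\dots,\pi_{n_r})&0\\0&0\end{bmatrix}V,
\end{equation}
where the $\pi_i$ are nonzero polynomials, and $U$, $V$, $L\triangleq U^{-1}$ and $V^{-1}$ are real polynomial matrices. Let $a_i$ be the multiplicity of $0$ as a root of $\pi_i$, and let $a_i=\infty$ for $i>n_r$. Let $Z_j$ be the coordinate projection onto $\{i:a_i>j\}$. Each $\zeta^{-a_i}\pi_i$ is invertible as a power series. Hence, for a sequence $h$,
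\begin{equation}\label{eq:range}
h=\Pi s\text{ for some sequence }s\iff Z_j(Lh)_j=0\text{ for all }j\ge0.
\end{equation}

\begin{thm}\label{thm:window}
There are finite constants $T_0$ and $\kappa$, depending only on the matrices and the noise bounds, with the following property. If $T\ge T_0$ and mode $q$ passes \eqref{eq:test} at times $0,\dots,k$, then $q$ is $(1+2\kappa/T)$-compatible at time $k$.
\end{thm}
\begin{proof}
The case $T=\infty$ is immediate. For finite $T$, we average the noise sequences found in overlapping windows, and then correct the average. Apply \eqref{eq:smith} to $P^q$, let $\nu\triangleq\deg L$ and assume $T>\nu$. For $t\le k$, let $e^t\triangleq b-P^qs^t$, where $s^t$ solves \eqref{eq:test} at time $t$. For $t>k$, let $e^t\triangleq e^k$. Then $|e^t_j|_j\le1$ whenever $0\le j\le k$ and $j\le t<j+T$. For $0\le j\le k$, define
\[
\bar e_j\triangleq\frac1T\sum_{t=j}^{j+T-1}e^t_j,\qquad h_j\triangleq Z_j\big(L(b-\bar e)\big)_j,
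\]
and set both to zero for $j>k$. By convexity, $|\bar e_j|_j\le1$. By \eqref{eq:range}, $Z_j(Lb)_j=Z_j(Le^t)_j$ for every $t$. Using this with $t=j$,
\[
h_j=\frac1T\sum_{i=0}^{\min\{\nu,j\}}\ \sum_{t=j-i}^{j-i+T-1}Z_jL_i\,(e^j-e^t)_{j-i}.
\]
Each $t\in[j,j-\nu+T-1]$ occurs for every $i$, and its terms add up to $Z_j(L(e^j-e^t))_j=0$. For each $i$, only $\nu$ other values of $t$ remain, and for these $\|(e^j-e^t)_{j-i}\|\le2\overline\eta$. Therefore $\|h_j\|\le2\nu\overline\eta\|L\|_1/T$.

Now let $e\triangleq\bar e+Uh$. Then $Z_j(L(b-e))_j=h_j-Z_jh_j=0$ for $j\le k$. Truncating $L(b-e)$ after time $k$ and applying \eqref{eq:range} shows that $b-e$ agrees with some $P^qs$ up to time $k$. Finally,
\[
|e_j|_j\le1+2\kappa/T\quad\text{with}\quad\kappa=\nu\|U\|_1\|L\|_1\,\overline\eta/\underline\eta .
\]
It remains to take the largest $\kappa$ and the largest $T_0=\nu+1$ over all modes.
\end{proof}

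Combining Theorem~\ref{thm:window} with the two parts of Lemma~\ref{lem:mask} gives the following comparison.

\begin{cor}\label{cor:window}
Let $T\ge T_0$. If Algorithm~\ref{alg} retains $q$ at time $k$ under an attack $d$ and admissible noise, then $d/(1+\kappa/T)$ is masked up to time $k$. Consequently, if some sound observer eliminates $q$ by time $k$ under an attack $d$ for every admissible noise, then Algorithm~\ref{alg} does the same under the attack $(1+\kappa/T)d$.
\end{cor}

\section{Mode Detectability}
We now determine which attacks force the elimination of the false modes. The longer proofs are deferred to the Appendix.

\begin{defn}[Mode Detectability]
System \eqref{eq:sys} is \emph{mode detectable} by a given observer on a class of attacks if, for every true mode $p$, every attack in the class and every admissible noise, $\hat\Q_k=\{p\}$ for all sufficiently large $k$.
\end{defn}

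Some restriction on the attacks is unavoidable.

\begin{prop}\label{prop:counter}
For every system \eqref{eq:sys} and every true mode, there are a constant attack with no zero entries and an admissible noise for which $x\equiv0$, $y\equiv0$, and no sound observer eliminates any mode.
\end{prop}
\begin{proof}
Take $x_0=0$, $d_k=(\varepsilon;\dots;\varepsilon)$, $w_k=-G^pd_k$ and $v_k=-H^pd_k$, with $\varepsilon>0$ small. The same construction produces $y\equiv0$ in every other mode.
\end{proof}

\begin{rem}
This attack has unlimited energy. It therefore refutes condition (ii) of \cite[Theorem~4]{ky}, which asks in addition only that the matrices $T_2^q$ be distinct. The trajectory also obeys any bounds $\|x_k\|\le R_x$ and $\|y_k\|\le R_y$. Condition (i) of that theorem asks that a positive singular value exceed a quantity that tends to zero as $R_x\to\infty$. It holds for large $R_x$, so it is not sufficient either.
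\end{rem}

We replace unlimited energy with a condition on its growth. Energy on a channel that $p$ and $q$ share cannot help to separate them, so we allow the energy to be measured on selected channels. Fix a positive sequence $\psi$ and a finite nonempty family $\mathcal F$ of nonzero real matrices with $\rho$ columns.

\begin{assumption}\label{as:growth}
$\limsup_{k\to\infty}\|(Fd)_{0:k}\|/\psi_k=\infty$ for every $F\in\mathcal F$.
\end{assumption}

The energy assumption of \cite{ky} is the case $\mathcal F=\{I\}$, $\psi\equiv1$. If $\mathcal F$ consists of the rows of $I$, then each attacked channel is required to be active.

Fix $p\ne q$ and $F\ne0$, and let $\bar F\triangleq[\,0\ \ F\ \ 0\,]$, so that $\bar F(\xi;d;d')=Fd$. The first requirement is a rank condition of the kind known from noise-free identifiability \cite{pasq,sandberg}:
\begin{equation}\label{eq:rank}
\rank\begin{bmatrix}M\\ \bar F\end{bmatrix}=\rank M.
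\end{equation}
From here on, \eqref{eq:smith} is applied to $\Pi=M$. Let $\bar U$ consist of the first $n_r$ columns of $U$, and $\bar L$ of the first $n_r$ rows of $L$, so that $\bar L\bar U=I$. Define
\[
R(\zeta)\triangleq\big(\text{first $n_r$ columns of }\bar FV^{-1}\big)\diag(\pi_1,\dots,\pi_{n_r})^{-1}.
\]
Call a sequence $g$ in $\R^{n_r}$ \emph{feasible up to time} $k\le\infty$ if its $i$-th entry is divisible by $\zeta^{a_i}$ for each $i$, and $|(\bar Ug)_j|_j\le2$ for all $j\le k$.

\begin{lem}\label{lem:param}
Suppose that \eqref{eq:rank} holds. Then $R\ne0$. The signals $Fd$ with $d$ masked up to time $k$ are exactly the signals $Rg$ with $g$ feasible up to time $k$. Every such $g$ satisfies $\|g_j\|\le\bar g\triangleq2\overline\eta\|\bar L\|_1$ for $j\le k$. The poles of $R$ and their orders do not depend on the choice of the factorization \eqref{eq:smith}.
\end{lem}

The next lemma allows pieces of feasible sequences to be cut out and joined, with a change that does not grow with their length. Fix an integer $\nu\ge\max\{1,\deg\bar U,a_1,\dots,a_{n_r}\}$. A \emph{segment} of length $N$ is a sequence $g$ supported in $[0,N-1]$, with $\|g_j\|\le\bar g$ for all $j$ and $|(\bar Ug)_j|\le2$ for $\nu\le j<N$. Thus any $N$ consecutive terms of a feasible sequence, within its time range, form a segment. A \emph{block} is a segment supported in $[\nu,N-1-\nu]$.

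\begin{lem}\label{lem:taper}
For every segment $g$ there is a block $\tilde g$ of the same length with $\sum_j\|g_j-\tilde g_j\|\le K$, where $K$ does not depend on the length. Any sequence obtained by placing blocks on disjoint intervals of nonnegative times, with zeros elsewhere, is feasible for all time.
\end{lem}

Under \eqref{eq:rank}, let $\tau\ge0$ be the order of the pole of $R$ at $0$. If $R$ has poles in $0<|\zeta|\le1$, write them as $1/\lambda$. Let $\theta\ge1$ be the largest $|\lambda|$, let $m$ be the highest order among the poles with $|\lambda|=\theta$, and let $\Lambda$ be the set of $\lambda$ that attain both. Define
\begin{equation}\label{eq:phi}
\varphi_k\triangleq\begin{cases}
\sqrt k&\text{if $R$ has no pole in }0<|\zeta|\le1\quad\text{(Case A)},\\
k^{m+1/2}&\text{if }\theta=1\quad\text{(Case B)},\\
k^{m-1}\theta^k&\text{if }\theta>1\quad\text{(Case C)}.
\end{cases}
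\end{equation}
Each pole $1/\lambda$ is a root of some $\pi_i$, so $\lambda$ is an invariant zero of $(A,[G^p\ G^q],C,[H^p\ H^q])$. Also $\tau,m\le n$, since only $n$ rows of $M$ depend on $\zeta$, and so $\sum_i\deg\pi_i\le n$. The quantity of interest is the largest norm that can be hidden,
\[
E_k\triangleq\sup\{\|(Fd)_{0:k}\|:\ d\text{ is masked up to time }k+\tau\}.
\]
To describe its leading constant, let $\Omega\triangleq\diag(\eta_w^{-1}I_n,\eta_v^{-1}I_l)$. In Case A, define
\[
\gamma\triangleq\max_{|\zeta|=1}\ \max_{h\in\mathbb C^{n_r}\setminus\{0\}}\frac{\|R(\zeta)h\|}{\|\Omega\bar U(\zeta)h\|}.
\]
In Cases B and C, define
\[
\Gamma_\lambda\triangleq\lim_{\zeta\to1/\lambda}(1-\lambda\zeta)^mR(\zeta)\ne0\quad(\lambda\in\Lambda),\qquad
S_k(g)\triangleq\Big(\sum_{j=0}^k\lambda^{-j}\Gamma_\lambda g_j\Big)_{\lambda\in\Lambda}.
\]

\begin{thm}[Critical Energy]\label{thm:energy}
Fix $p\ne q$ and $F\ne0$. If \eqref{eq:rank} fails, then for every positive sequence $\psi$, some permanently masked attack satisfies $\|(Fd)_{0:k}\|/\psi_k\to\infty$. If \eqref{eq:rank} holds, then every $E_k$ is finite,
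\[
0<c\triangleq\limsup_{k\to\infty}E_k/\varphi_k<\infty,
\]
and the following statements hold.
\begin{enumerate}
\item[(i)] Let $p$ be the true mode and $T_0\le T\le\infty$. For every admissible noise, Algorithm~\ref{alg} eliminates $q$ by time $k+\tau$ if $\|(Fd)_{0:k}\|>(1+\kappa/T)E_k$. In particular, it eliminates $q$ in finite time if
\[
\limsup_{k\to\infty}\|(Fd)_{0:k}\|/\varphi_k>(1+\kappa/T)\,c.
\]
\item[(ii)] There is a permanently masked attack $d^\star$ for which $\|(Fd^\star)_{0:k}\|/\varphi_k$ has upper limit $c$ and a positive lower limit. Moreover, if $\tau\ge1$ and $k\ge\nu$, then $\|(Fd)_{0:k}\|$ is unbounded over the attacks masked up to time $k+\tau-1$.
\item[(iii)] In Case A, $\sqrt2\,\gamma\le c\le2\sqrt2\,\gamma$, and both $E_k^2$ and $\|(Fd^\star)_{0:k}\|^2$ equal $c^2k+O(1)$. Furthermore, there is a constant $K_0$ such that every attack masked up to time $k+\tau$ satisfies
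\begin{equation}\label{eq:excess}
\sum_{j\in\mathcal I}\big(\|Fd_j\|^2-c^2\big)\le K_0\quad\text{for every interval }\mathcal I\subseteq[0,k].
\end{equation}
\item[(iv)] In Case B, both $E_k/\varphi_k$ and $\|(Fd^\star)_{0:k}\|/\varphi_k$ converge to
\[
c=\frac{\beta}{m!\sqrt{2m+1}},\qquad\text{where }\ \beta=\lim_{k\to\infty}\frac1k\max\{\|S_k(g)\|:g\text{ is feasible up to time }k\}.
\]
If $\Lambda=\{\lambda\}$, so that $\lambda=\pm1$, then $\beta=\max\{\|\Gamma_\lambda h\|:h\in\R^{n_r},\ |\bar U(\lambda)h|\le2\}$.
\end{enumerate}
\end{thm}

By Lemma~\ref{lem:mask}(a), statement (ii) shows that no sound observer can improve on the constant $c$ or on the delay $\tau$.

\begin{rem}
In Case A, \eqref{eq:excess} shows how to repair the energy assumption of \cite{ky}. It suffices that the energy \emph{in excess of $c^2$ per step} be unlimited. For instance, let $T=\infty$ and suppose that $\|Fd_j\|\ge c_1>c$ for all $j\ge k_0$. Then $q$ is eliminated by time $k_0+K_0/(c_1^2-c^2)+\tau$, whatever happened before $k_0$.
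\end{rem}

\begin{thm}[Necessary and Sufficient Conditions for Mode Detectability]\label{thm:detect}
On the class of attacks that satisfy Assumption~\ref{as:growth}, the following are equivalent.
\begin{enumerate}
\item[(i)] System \eqref{eq:sys} is mode detectable by some sound observer.
\item[(ii)] It is mode detectable by Algorithm~\ref{alg} for every $T\ge T_0$.
\item[(iii)] For every ordered pair $p\ne q$, there is an $F\in\mathcal F$ for which \eqref{eq:rank} holds and the rate \eqref{eq:phi} satisfies $\varphi_k=O(\psi_k)$.
\end{enumerate}
Under (iii), the system is also mode detectable by any sound residual test of the form \eqref{eq:obs} with bounded thresholds.
\end{thm}

Thus the observer of \cite{ky}, run with valid bounded thresholds, succeeds on every class of this kind on which any sound observer does.

\section{Illustrative Examples}
\emph{The three cases.} Let $x_{k+1}=ax_k+w_k$ be scalar and measured by two sensors, and let mode $i$ attack sensor $i$. Both modes are strongly detectable, and $T_2^1\ne T_2^2$. Take $p=1$, $q=2$ and $F=1$. An attack is masked if and only if some $\xi$ satisfies $|\xi_0|\le2\delta$, $|\xi_j-a\xi_{j-1}|\le2\eta_w$ and $|\xi_j+d_j|\le2\eta_v$. Hence
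\[
|d_j|\le2\eta_v+2\delta|a|^j+2\eta_w\textstyle\sum_{i=0}^{j-1}|a|^i,
\]
and equality can hold for all $j$ at once. This gives
\[
c\varphi_k=\begin{cases}
\big(2\eta_v+2\eta_w/(1-|a|)\big)\sqrt k,&|a|<1,\\
(2\eta_w/\sqrt3)\,k^{3/2},&|a|=1,\\
2\big(\delta+\eta_w/(|a|-1)\big)(1-a^{-2})^{-1/2}\,|a|^k,&|a|>1.
\end{cases}
\]

\emph{The residual test can lose an arbitrary factor.} Take $a=0$ and three sensors, with $p=1$ and $q=3$. For any gain, $\|r^3_k\|$ is the norm of the first two outputs, so a sound threshold is at least $\sqrt2\eta_w$. With zero noise, the constant attack $\sqrt2\eta_w$ never triggers this test. On the other hand, mode $3$ passes \eqref{eq:test} only if the first two outputs differ by at most $\sqrt2\eta_v$. So Algorithm~\ref{alg} eliminates it, even with $T=1$, as soon as $|d_k|>2\sqrt2\eta_v$. The ratio $\eta_w/(2\eta_v)$ of these two levels can be arbitrarily large.

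\emph{The order $1/T$ in Corollary~\ref{cor:window} is optimal.} Take $a=1$, two sensors and $\delta=\eta_w=\eta_v=1$. Let $p$ attack the actuator, with $G^p=1$, and let $q$ attack sensor $2$. Let $d_j=2+1/(2T)$ for the $8T+1$ steps starting at $j=9$, and $d_j=0$ otherwise. Masking would force $|\xi_j|\le2$ while $\xi$ increases by at least $(8T+1)/(2T)>4$. Hence the test with infinite window eliminates $q$ for every admissible noise.

Now multiply $d$ by $1+1/(4T+1)$, which raises its value to $2+1/T$. Let $w_j=-1$ during the attack, and let $x_0$ and all other noise be zero. Then $0\le x_j\le j$, and the increments of $x$ lie in $[0,1+1/T]$. Given any window of length $T$, a state trajectory of mode $q$ can reach $x$ at the start of the window, and then stay within distance $1$ of it using increments of at most $1$. The noise on sensor $1$ and the attack on sensor $2$ absorb the difference. Thus no test that sees only $k$ and the last $T$ outputs, and that never rejects the true mode, can reject $q$.

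\emph{The benchmark of \cite{ky}.} With the matrices printed there, neither the fifth state nor the fifth output depends on the attack. Mode $5$ attacks sensors $1$ to $4$, so it explains the outputs of every other mode with the same noise. Hence \eqref{eq:rank} fails for $q=5$ and every $F$, and no sound observer can eliminate this mode.

\section{Conclusion}
For linear systems with a constant hidden mode, unknown inputs and bounded-norm noise, we found how fast the attack energy must grow in order to force the elimination of a false mode. This led to a necessary and sufficient condition for mode detectability. The residual test of \cite{ky} achieves the optimal growth rate, and a convex test with window $T$ also achieves the optimal constant up to a factor $1+O(1/T)$. In Case A, our explicit formula determines this constant only within a factor of two. Its efficient exact computation remains open, as do extensions to switching modes and nonlinear dynamics.

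\section*{Appendix: Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:param}]
Multiplying on the right by $V^{-1}$ shows that \eqref{eq:rank} holds if and only if all columns of $\bar FV^{-1}$ after the first $n_r$ vanish. Let $\Delta$ be $\diag(\pi_i)$ times the first $n_r$ rows of $V$. Then
\[
M=\bar U\Delta,\qquad\bar F=R\Delta,
\]
and in particular $R\ne0$. As $s$ ranges over all sequences, $g=\Delta s$ ranges over all sequences whose $i$-th entry is divisible by $\zeta^{a_i}$. Since $Ms=\bar Ug$ and $\bar Fs=Rg$, the two sets of signals coincide. The bound follows from $g=\bar L(\bar Ug)$.

For the last claim, note that $X=R\bar L$ solves $XM=\bar F$. Conversely, every rational solution $X$ satisfies $X\bar U=R$, because $\Delta$ has full row rank. So at each point of $\mathbb C$, the pole order of $R$ is the least pole order of a solution of $XM=\bar F$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:taper}]
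Choose $\mu\in(0,1)$ with $\bar g\|\bar U\|_1(\mu^{-\nu}-1)\le2\underline\eta$. Let $t_j$ be the distance from $j$ to the integers outside $[\nu,N-1-\nu]$. Put $\chi_j\triangleq1-\mu^{t_j}$ and $\tilde g_j\triangleq\chi_jg_j$. For $0\le i\le\nu$ we have $|t_{j-i}-t_j|\le\nu$, and hence $|\chi_{j-i}-\chi_j|\le(\mu^{-\nu}-1)(1-\chi_j)$. For $\nu\le j<N$, the identity
\[
(\bar U\tilde g)_j=\chi_j(\bar Ug)_j+\sum_{i=0}^\nu(\chi_{j-i}-\chi_j)\bar U_ig_{j-i}
\]
therefore gives $|(\bar U\tilde g)_j|\le2\chi_j+2(1-\chi_j)=2$. So $\tilde g$ is a block, and $\sum_j\|g_j-\tilde g_j\|\le\bar g\,(2\nu+2/(1-\mu))$.

For any block $\tilde g$ of length $N$, the sequence $\bar U\tilde g$ is supported in $[\nu,N-1]$. Thus blocks on disjoint intervals do not interact. The divisibility requirement holds because the resulting sequence vanishes before time $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
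If \eqref{eq:rank} fails, then some column $s^0$ of $V^{-1}$ satisfies $Ms^0=0$ and $\bar Fs^0\ne0$. Let $N>\deg s^0$ and $s=\sum_it_i\zeta^{iN}s^0$. Then $Ms=0$, and the terms of the sum have disjoint supports. Choosing $t_i=i\max_{k\le(i+2)N}\psi_k$ proves the first claim.

Now assume \eqref{eq:rank}. By Lemma~\ref{lem:param}, $E_k$ is the supremum of $\|(Rg)_{0:k}\|$ over all $g$ feasible up to time $k+\tau$. Since $(Rg)_j$ depends only on $g_0,\dots,g_{j+\tau}$, we may set $g$ to zero after time $k+\tau$. Then $g$ is bounded by $\bar g$, and $E_k$ is finite. Statement (i) follows from Corollary~\ref{cor:window}. For the last claim of (ii), choose $h$ with $R_{-\tau}h\ne0$. For every $t\in\R$, the sequence $g=t\zeta^{k+\tau}h$ is feasible up to time $k+\tau-1$, and $(Rg)_k=tR_{-\tau}h$.

We prove the remaining claims case by case. In each case we construct a sequence $g^\star$ that is feasible for all time, and Lemma~\ref{lem:param} then provides $d^\star$ with $Fd^\star=Rg^\star$. We will use the following fact about sinusoids.

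\smallskip
\noindent(S) \emph{Let $|\zeta_0|=1$, $h\in\mathbb C^{n_r}$ and $\|\Omega\bar U(\zeta_0)h\|\le2$. Then the real and imaginary parts of the two-sided sequence $\zeta_0^{-j}h$ are bounded by $\bar g$, and their restrictions to $[0,N-1]$ are segments.}

\smallskip
Indeed, $\bar U$ maps this sequence to $\zeta_0^{-j}\bar U(\zeta_0)h$, and $|e|\le\|\Omega e\|\le\sqrt2|e|$ for real $e$. The bound $\bar g$ follows from $\bar L\bar U=I$.

\medskip
\noindent\textbf{Case A.} The bounded remainder that we prove here is analogous to Ma\~n\'e's lemma in ergodic optimization \cite{jenkinson}, although we do not use that result.

\emph{Step 1: Energy is almost local.} Write $\mathcal E_{\mathcal I}(g)\triangleq\sum_{j\in\mathcal I}\|(Rg)_j\|^2$. The coefficients $R_t$ decay exponentially. For any finite interval $\mathcal I$ and any two-sided sequences $g,g'$ bounded by $\bar g$, we claim that
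\begin{equation}\label{eq:local}
|\mathcal E_{\mathcal I}(g)-\mathcal E_{\mathcal I}(g')|\le K\Big(1+\sum_{j\in\mathcal I}\|g_j-g'_j\|\Big).
\end{equation}
Both $Rg$ and $Rg'$ are bounded by $\bar g\|R\|_1$. For each $t$, at most $|t|$ indices $j\in\mathcal I$ have $j-t\notin\mathcal I$. Therefore
\[
\sum_{j\in\mathcal I}\|(R(g-g'))_j\|\le\|R\|_1\sum_{j\in\mathcal I}\|g_j-g_j'\|+2\bar g\sum_t|t|\,\|R_t\|,
\]
which proves \eqref{eq:local}.

\emph{Step 2: Upper bound.} Let $J_N$ be the maximum of $\mathcal E_{[0,N-1]}$ over the compact set of segments of length $N$. Splitting a segment in two and using \eqref{eq:local} gives $J_{N+N'}\le J_N+J_{N'}+K$. Turning two maximizers into blocks by Lemma~\ref{lem:taper}, joining them and using \eqref{eq:local} gives $J_{N+N'}\ge J_N+J_{N'}-K$. So $J_N+K$ is subadditive and $J_N-K$ is superadditive. By Fekete's lemma, $J_N/N$ has a finite limit $c_0^2$, and $|J_N-c_0^2N|\le K$ for all $N$. Together with \eqref{eq:local}, this shows that
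\begin{equation}\label{eq:upper}
\mathcal E_{\mathcal I}(g)\le c_0^2|\mathcal I|+K
\end{equation}
whenever $g$ is bounded by $\bar g$ and its terms on $\mathcal I$ form a segment.

\emph{Step 3: Attainment.} Let $g^N$ be the block obtained from a maximizer for $J_N$. By \eqref{eq:local}, $\mathcal E_{[0,N-1]}(g^N)\ge c_0^2N-K$. Subtracting \eqref{eq:upper} for $\mathcal I=[k+1,N-1]$ gives
\[
\mathcal E_{[0,k]}(g^N)\ge c_0^2(k+1)-K\qquad\text{for all }k<N.
\]
A subsequence of the $g^N$ converges pointwise to some $g^\star$. This limit is feasible for all time, and it satisfies the same inequality for every $k$. In view of \eqref{eq:upper}, both $E_k^2$ and $\mathcal E_{[0,k]}(g^\star)$ equal $c_0^2k+O(1)$. Hence $c=c_0$, and \eqref{eq:upper} gives \eqref{eq:excess}.

\emph{Step 4: The constant.} We have $0<\gamma<\infty$, since $R\neq0$ and $\bar U(\zeta)$ has full column rank at every $\zeta$. By Parseval's identity,
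\[
c^2N-K\le\sum_j\|(Rg^N)_j\|^2\le\gamma^2\sum_j\|\Omega(\bar Ug^N)_j\|^2\le8\gamma^2N,
\]
so $c\le2\sqrt2\gamma$. Conversely, let $(\zeta_0,h)$ attain $\gamma$, scaled so that $\|\Omega\bar U(\zeta_0)h\|=2$. The values of $\mathcal E_{[0,N-1]}$ at the two sequences in (S) add up to $4\gamma^2N$. By \eqref{eq:upper}, $4\gamma^2\le2c^2$.

\medskip
\noindent\textbf{Case B.}

\emph{Step 1: Reduction to the sums $S_j$.} The matrix $R'\triangleq R-\sum_{\lambda\in\Lambda}\Gamma_\lambda(1-\lambda\zeta)^{-m}$ has no poles in $0<|\zeta|<1$, and its poles on the unit circle have order less than $m$. Thus $\sum_{t\le j}\|R'_t\|=O(j^{m-1})$. Uniformly over all $g$ bounded by $\bar g$, it follows that
\[
(Rg)_j=\sum_{\lambda\in\Lambda}\lambda^jY_{\lambda,j}+O(j^{m-1}),
\]
where $Y_j=(Y_{\lambda,j})_{\lambda\in\Lambda}$ is obtained from $S_j(g)$ by taking running sums $m-1$ times. We have $Y_j=O(j^m)$ and $Y_{j+1}-Y_j=O(j^{m-1})$. For $\lambda\ne\lambda'$, the partial sums of $(\lambda/\lambda')^j$ are bounded. Summation by parts then gives $\sum_{j\le k}(\lambda/\lambda')^jY_{\lambda',j}^*Y_{\lambda,j}=O(k^{2m})$. Consequently,
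\begin{equation}\label{eq:Y}
\|(Rg)_{0:k}\|^2=\sum_{j=0}^k\|Y_j\|^2+O(k^{2m}).
\end{equation}

\emph{Step 2: Upper bound.} Let
\[
\beta_0\triangleq\limsup_{N\to\infty}\frac1N\max\{\|S_{N-1}(g)\|:g\text{ is a segment of length }N\}<\infty.
\]
Applying (S) with $\zeta_0=1/\lambda$ and a small $h$ with $\Gamma_\lambda h\ne0$ gives $2\beta_0\ge\|\Gamma_\lambda h\|>0$. Uniformly over all $g$ feasible up to time $j$, we have $\|S_j(g)\|\le(\beta_0+o(1))j$, and hence $\|Y_j\|\le(\beta_0+o(1))j^m/m!$. By \eqref{eq:Y}, $c\le\beta_0/(m!\sqrt{2m+1})$.

\emph{Step 3: Attainment.} By Lemma~\ref{lem:taper} and compactness, there are blocks $h^i$ of lengths $N_i\to\infty$ with $S_{N_i-1}(h^i)/N_i\to\sigma$ and $\|\sigma\|=\beta_0$. We repeat these blocks while keeping their phases aligned. Rotations of a torus are uniformly recurrent, so the set
\[
\mathcal B_i\triangleq\{t\ge0:|\lambda^t-1|\le1/i\text{ for all }\lambda\in\Lambda\}
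\]
has gaps bounded by some $\ell_i$. After passing to a subsequence of the blocks, we may assume that $N_i\ge i\ell_i$.

Build $g^\star$ from copies of $h^1$, then copies of $h^2$, and so on. Start each copy of $h^i$ at the first point of $\mathcal B_i$ after the preceding copy. Move on to $h^{i+1}$ once a copy of $h^i$ ends after time $iN_{i+1}$. By Lemma~\ref{lem:taper}, $g^\star$ is feasible for all time.

Shifting a block by $t$ multiplies the $\lambda$-component of its sum by $\lambda^{-t}$. So, as $i\to\infty$, each copy of $h^i$ contributes $N_i(\sigma+o(1))$ to $S$. Together with the gap before it, it occupies $N_i(1+o(1))$ steps. If a copy of $h^i$ or the gap before it is unfinished at time $j$, then $j>(i-1)N_i$, so its length and its contribution are $o(j)$. Hence $S_j(g^\star)/j\to\sigma$ and $Y_j/j^m\to\sigma/m!$. By \eqref{eq:Y},
\[
\|(Rg^\star)_{0:k}\|/\varphi_k\to\beta_0/(m!\sqrt{2m+1}).
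\]
This matches Step 2. It follows that all limits in (iv) exist and that $\beta=\beta_0$.

\emph{Step 4: A single pole.} Let $\Lambda=\{\lambda\}$. Since $R$ is real, $\lambda=\pm1$. If $h$ is real and $|\bar U(\lambda)h|\le2$, then $\lambda^jh$ restricts to segments, as in (S). So $\beta\ge\|\Gamma_\lambda h\|$. Conversely, for a segment $g$ of length $N$, put $h=N^{-1}\sum_j\lambda^jg_j$. Then $S_{N-1}(g)/N=\Gamma_\lambda h$, and
\[
\bar U(\lambda)h=\frac1N\sum_{j=\nu}^{N-1}\lambda^j(\bar Ug)_j+O(1/N).
\]
Thus $|\bar U(\lambda)h|\le2+O(1/N)$, which gives the reverse inequality.

\medskip
\noindent\textbf{Case C.} By partial fractions,
\[
R_t=\frac{t^{m-1}}{(m-1)!}\sum_{\lambda\in\Lambda}\lambda^t\Gamma_\lambda+o(t^{m-1}\theta^t).
\]
In particular, $\|R_t\|\le K(|t|+1)^{m-1}\theta^t$ for $t\ge-\tau$. For every bounded $g$, summation and dominated convergence give, respectively,
\begin{align}
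\|(Rg)_{0:k}\|&\le K\varphi_k\sum_{i\ge0}\theta^{-i}\|g_i\|\qquad(k\ge1),\label{eq:exp1}\\
\frac{(m-1)!}{j^{m-1}\theta^j}\,(Rg)_j&=\sum_{\lambda\in\Lambda}(\lambda/\theta)^j\,\Gamma_\lambda\,g(1/\lambda)+o(1),\label{eq:exp2}
\end{align}
where $g(1/\lambda)=\sum_i\lambda^{-i}g_i$. By \eqref{eq:exp1}, $c<\infty$.

If all the vectors $\Gamma_\lambda g(1/\lambda)$ vanish, then $\|(Rg)_{0:k}\|/\varphi_k\to0$. Suppose that they do not. The Vandermonde matrix of the distinct numbers $\lambda/\theta$ is invertible. So, among any $|\Lambda|$ consecutive times, there is one at which the norm of the sum in \eqref{eq:exp2} exceeds a fixed positive number. In this case $\|(Rg)_{0:k}\|/\varphi_k$ has a positive lower limit. This second alternative holds for $g=\zeta^\nu h$ with $h$ real and $\Gamma_\lambda h\ne0$. For small $h$, this sequence is feasible for all time. Hence $c>0$.

Finally, choose $k_i\to\infty$ and sequences $g^i$, bounded by $\bar g$ and feasible up to time $k_i+\tau$, with $\|(Rg^i)_{0:k_i}\|/\varphi_{k_i}\to c$. Along a subsequence, $g^i$ converges pointwise to some $g^\star$, which is feasible for all time. Applying \eqref{eq:exp1} to $g^i-g^\star$ shows that $\|(Rg^\star)_{0:k_i}\|/\varphi_{k_i}\to c$. So the upper limit for $g^\star$ is $c$, and its lower limit is positive by the preceding paragraph.
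\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:detect}]
Assume (iii), and suppose that a false mode $q$ is never eliminated, either by Algorithm~\ref{alg} or by a residual test with bounded thresholds. By Theorem~\ref{thm:window} or Lemma~\ref{lem:res}, there is a single finite $\alpha$ for which $q$ is $\alpha$-compatible at all times. Take $F$ as in (iii). Lemma~\ref{lem:mask}(b) and Theorem~\ref{thm:energy} give
\[
\|(Fd)_{0:k}\|\le\tfrac{1+\alpha}{2}E_k=O(\varphi_k)=O(\psi_k),
\]
which contradicts Assumption~\ref{as:growth}. Since there are finitely many modes, this proves (ii) and the last claim. Clearly, (ii) implies (i).

Now suppose that (iii) fails for the pair $(p,q)$. Then for each $F\in\mathcal F$, there is a permanently masked attack $d^F$ for which $\|(Fd^F)_{0:k}\|/\psi_k$ is unbounded. If \eqref{eq:rank} fails, this is the first claim of Theorem~\ref{thm:energy}. Otherwise $\varphi_k/\psi_k$ is unbounded, and we take $d^F=d^\star$ and use the positive lower limit in Theorem~\ref{thm:energy}(ii).

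For $t\in\R^{\mathcal F}$, let $d(t)\triangleq\sum_Ft_Fd^F$. For each $F\in\mathcal F$, the vectors $t$ with $\|(Fd(t))_{0:k}\|=O(\psi_k)$ form a proper subspace. Choose $t$ outside these finitely many subspaces, with $\sum_F|t_F|\le1$. Then $d(t)$ satisfies Assumption~\ref{as:growth}, and it is permanently masked by symmetry and convexity. By Lemma~\ref{lem:mask}(a), (i) fails.
\end{proof}

\end{document}
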